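# A Short Proof of Resolution-Free Rates for Quantile Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the estimation of the quantile Bellman fixed point from a generative model with $n$ samples per state–action pair. Cheng and Zhang proved that the plug-in estimator has $W_2$ error of order $n^{-1/2}$, uniformly in the number $m$ of quantiles, even when the reward densities vanish at the ends of their support. We give a short, self-contained proof of this theorem. It rests on one deterministic inequality, which bounds the average excess of the quantile errors over a threshold. Integrating over the threshold gives the $W_2$ bound. The proof needs no localization of the estimator, no local $W_2$ contraction and no density-weighted empirical process. The same inequality gives both $W_\infty$ bounds of Cheng and Zhang. We thus recover all of their non-asymptotic results, under a single weaker assumption that does not require continuous densities.

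## 1 Introduction

Reinforcement learning traditionally judges a policy by its mean return. When risk matters, the whole law of the return is needed, and distributional reinforcement learning [1, 2] aims to learn it. A widely used finite representation keeps $m$ quantiles at each state [12]. The object to be estimated is then the fixed point $\boldsymbol\eta_m$ of the quantile-projected Bellman operator.

As $m$ grows, the outer quantiles move into regions of low density, where they are hard to estimate. Accordingly, the $W_\infty$ bound of Cheng, Peng and Zhang [9] for the plug-in estimator grows like $\sqrt m$. Cheng and Zhang [10] showed that this growth can be avoided. Their central non-asymptotic result [10, Theorem 3.2] is a root-$n$ bound in $W_2$, valid for all $m$ at once, for reward densities that decay monotonically but arbitrarily fast at the endpoints.

The obstacle is that the projected operator contracts in $W_\infty$ but need not contract in $W_2$. The proof in [10] overcomes it in four stages:

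1. Both fixed points are localized near the true return distribution.
2. The projected operator is differentiated and shown to contract there in $W_2$.
3. A density-weighted CDF bound is derived from a weighted martingale inequality and Bousquet's inequality.
4. That bound is inverted to control squared quantile errors.

This takes ten lemmas [10, Lemmas 4.2–4.5 and C.1–C.6] and two results from [9].

### 1.1 Our Contributions

Our main contribution is a proof of the same theorem that replaces this scheme by a comparison argument. The usual $W_\infty$ argument shows that the largest error is at most $\gamma$ times itself plus noise. We apply this reasoning to a different number, namely the lowest threshold over which the errors have a small average excess. The outcome is a deterministic inequality, Theorem 3.3.

After integration over the threshold, the reward samples enter only through one scalar, an integrated Lévy discrepancy. We bound it by a mixture of sub-exponential variables, so Jensen's inequality controls its tail. The whole proof uses four elementary lemmas. The only concentration tools we quote are the inequalities of Doob, Bernstein and Hoeffding.

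Our second contribution is to treat the two density regimes of [10] together. Theorem 3.3 also yields Theorems 3.1 and 3.3 of [10], which have separate proofs there. Continuity of the densities is not needed, and endpoint monotonicity is needed only up to a constant factor. We do not revisit the local minimax theorem or the lower-bound examples of [10].

### 1.2 Related Work

**Quantile distributional reinforcement learning.** The closest work is [10], to which the rates are due. We keep several of its devices:

- splitting the sample by successor state and measuring transition errors on a relative scale;
- passing endpoint monotonicity from the rewards to the Bellman targets;
- using the integrability of the reciprocal density over quantile levels;
- treating finitely many small $m$ separately.

Lemma 4.1 is a version of facts in [9, 10], and we prove it directly. For quantile temporal-difference learning, Rowland et al. [13] proved convergence. Cheng, Li, Peng and Zhang [8] recently obtained rates for a rank-dependent variant that match those of [10] up to logarithmic factors. Their $W_2$ analysis also goes through the local contraction.

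**Truncation and empirical distribution functions.** Passing from bounds on $\int(u-c)_+$ for all $c$ to $L^p$ bounds is a classical idea of nonlinear interpolation; see Brezis and Strauss [7], Bénilan and Crandall [3], and [11]. It suggested the form of Theorem 3.3, although we invoke no interpolation theorem. Bobkov and Ledoux [5] characterize root-$n$ convergence in $W_2$ of empirical measures on the line, where no projection is involved. Local Dvoretzky–Kiefer–Wolfowitz bounds such as (13) are well known [4, 14]. We include the standard martingale proof, whose martingale is also used in [10].

Section 2 fixes the setting and Section 3 states the results. Section 4 derives them from the four lemmas, and Section 5 concludes. The lemmas are proved in full in Appendix A.

## 2 Preliminaries

This section describes the model, the estimation target and the assumptions.

### 2.1 Problem Setup

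Let $\mathcal M$ be a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$ and discount $\gamma\in(0,1)$. At $(s,a)$, the reward lies in $[0,1]$, has CDF $F_{s,a}$, and is independent of the next state. Fix a policy $\pi$ and put $B=(1-\gamma)^{-1}$, so that $1+\gamma B=B$.

### 2.2 The Quantile Fixed Point and Wasserstein Metrics

Let $\boldsymbol\eta=(\eta(s))_{s\in\mathcal S}$ be a family of laws on $[0,B]$. The distributional Bellman operator sets $[\mathcal T^\pi\boldsymbol\eta](s)$ equal to the law of $R+\gamma Y$. Here $A\sim\pi(\cdot\mid s)$ and $S'\sim P(\cdot\mid s,A)$, and given $(A,S')$ the variables $R\sim F_{s,A}$ and $Y\sim\eta(S')$ are independent.

For $i\in[m]=\{1,\dots,m\}$, let $\tau_i=(2i-1)/(2m)$. The projection $\Pi_m$ replaces a law with CDF $G$ by equal atoms at the points $G^{-1}(\tau_i)=\inf\{x:G(x)\ge\tau_i\}$. If $\boldsymbol\eta$ and $\boldsymbol\eta'$ have $m$ equal atoms per state, at ordered locations $\theta(s,i)$ and $\theta'(s,i)$, their supremum Wasserstein distance is

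$$
\overline W_p(\boldsymbol\eta,\boldsymbol\eta')=\max_s\Big(\frac1m\sum_{i=1}^m|\theta(s,i)-\theta'(s,i)|^p\Big)^{1/p},
$$

with a maximum over $i$ when $p=\infty$.

On atom locations, $\Pi_m\mathcal T^\pi$ preserves order and turns a shift by $c$ into a shift by $\gamma c$. It is therefore a $\gamma$-contraction in $\overline W_\infty$ and has a unique fixed point $\boldsymbol\eta_m$ [2]. Denote the ordered atoms of $\boldsymbol\eta_m$ by $\theta_m(s,i)\in[0,B]$. They are the $\tau_i$-quantiles of the Bellman target CDF

$$
G_{m,s}(x)=\sum_{a,s',j}\frac{\pi(a\mid s)P(s'\mid s,a)}m\,F_{s,a}\big(x-\gamma\theta_m(s',j)\big).\tag{1}
$$

### 2.3 Main Assumptions

The following two assumptions are in force throughout.

**Assumption 1 (Reward densities).** Each $F_{s,a}$ has a density $p_{s,a}$, taken to be zero outside $(0,1)$, which is bounded away from zero on compact subsets of $(0,1)$. There are constants $C_0,K\ge1$ and $\kappa\in(0,1/2)$ such that $p_{s,a}\le C_0$ and

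$$
p_{s,a}(x)\le Kp_{s,a}(y),\qquad p_{s,a}(1-x)\le Kp_{s,a}(1-y)\qquad\text{for }x\le y\le\kappa.
$$

**Assumption 2 (No boundary coincidence).** None of the numbers $\theta_m(s,i)-\gamma\theta_m(s',j)$ equals $0$ or $1$.

Assumption 2 is the standing assumption of the same name in [10]. The densities in [10] are continuous on $[0,1]$, positive on $(0,1)$, and of one of two kinds. Those that vanish monotonically at the endpoints satisfy Assumption 1 with $K=1$. Those bounded below by $c_0>0$ satisfy it with $K=C_0/c_0$.

Under Assumption 1, $G_{m,s}$ has a density $g_{m,s}$, obtained by writing $p_{s,a}$ for $F_{s,a}$ in (1). In particular, $G_{m,s}(\theta_m(s,i))=\tau_i$.

**Notation and constants.** We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, and

$$
z_{n,\delta}=\sqrt{\frac{\log(4|\mathcal S|/\delta)}n}.
$$

The constant $C_{\mathcal M}$ depends only on $\mathcal M$ and $\pi$, and may change from line to line.

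## 3 Main Results

We define the estimator, state its error bounds, and then state the deterministic inequality behind them.

### 3.1 The Quantile Fixed Point Estimator

For each $(s,a)$ we observe $n$ independent pairs of a reward and a next state. Let $\mathcal J$ be the set of triples $(s,a,s')$ with $P(s'\mid s,a)>0$. After discarding a null event, all observed transitions lie in $\mathcal J$ and all observed rewards lie in $(0,1)$.

Let $N_{s,a,s'}$ count the samples at $(s,a)$ with next state $s'$, and put $\widehat P(s'\mid s,a)=N_{s,a,s'}/n$. Let $\widehat F_{s,a,s'}$ be the empirical CDF of the rewards in these samples. If there are none, set $\widehat F_{s,a,s'}=F_{s,a}$; this choice receives weight zero below.

The estimator $\boldsymbol\eta_m^{(n)}$ is the quantile fixed point of the empirical model, which exists and is unique by the same contraction argument. Its atoms $\widehat\theta_m(s,i)\in[0,B]$ are the $\tau_i$-quantiles of

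$$
\widehat G_{m,s}(x)=\sum_{a,s',j}\frac{\pi(a\mid s)\widehat P(s'\mid s,a)}m\,\widehat F_{s,a,s'}\big(x-\gamma\widehat\theta_m(s',j)\big).
$$

Hence

$$
\widehat G_{m,s}\big(\widehat\theta_m(s,i)-\big)\le\tau_i\le\widehat G_{m,s}\big(\widehat\theta_m(s,i)\big).\tag{2}
$$

### 3.2 Resolution-Free Error Bounds

The main theorem contains [10, Theorem 3.2].

**Theorem 3.1.** *For every $n\ge1$ and $\delta\in(0,1)$,*

$$
\mathbb P\Big\{\sup_{m\ge1}\overline W_2(\boldsymbol\eta_m^{(n)},\boldsymbol\eta_m)\le C_{\mathcal M}\,z_{n,\delta}\Big\}\ge1-\delta,
\qquad
\mathbb E\sup_{m\ge1}\overline W_2(\boldsymbol\eta_m^{(n)},\boldsymbol\eta_m)\le\frac{C_{\mathcal M}}{\sqrt n}.
$$

The same bounds hold for $1\le p\le2$, because $\overline W_p\le\overline W_2$. For $p\ge2$, the norm comparisons $\overline W_p\le m^{1/2-1/p}\,\overline W_2$ and $\overline W_p\le B^{1-2/p}\,\overline W_2^{\,2/p}$ give [10, Corollary 3.1].

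For the $\overline W_\infty$ bound, we use the modulus of continuity of the reward quantile functions,

$$
\omega_R(u)=\max_{s,a}\sup\{y-x:\ 0\le x\le y\le1,\ F_{s,a}(y)-F_{s,a}(x)\le u\},\qquad u\ge0.
$$

**Theorem 3.2.** *Let $n\ge1$, $\delta\in(0,1)$ and $z=1\wedge z_{n,\delta}$. With probability at least $1-\delta$,*

$$
\sup_{m\ge1}\overline W_\infty(\boldsymbol\eta_m^{(n)},\boldsymbol\eta_m)\le C_{\mathcal M}\,[\omega_R(z)+z].
$$

*If all reward densities are at least $c_0>0$ on $(0,1)$, then both bounds of Theorem 3.1 hold with $\overline W_\infty$ in place of $\overline W_2$.*

The first assertion contains [10, Theorem 3.3], where $z$ is replaced by a number at least as large. The second contains [10, Theorem 3.1].

### 3.3 A Deterministic Stability Inequality

For CDFs $\widehat F$ and $F$ on $[0,1]$ and for $h\ge0$, define the Lévy discrepancy

$$
\lambda(h;\widehat F,F)=\sup_{x\in\mathbb R}\max\big\{F(x)-\widehat F(x+h),\ \widehat F(x)-F(x+h)\big\}.
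$$

This is the vertical error that remains when a horizontal error $h$ is allowed. It lies in $[0,1]$, is nonincreasing in $h$, and vanishes for $h\ge1$. We measure the errors of the empirical model by

$$
\lambda_n(h)=\max_{\mathcal J}\lambda(h;\widehat F_{s,a,s'},F_{s,a}),
\qquad
r_n=\max_{\mathcal J}\Big|\frac{\widehat P(s'\mid s,a)}{P(s'\mid s,a)}-1\Big|.
$$

**Theorem 3.3.** *There is a constant $L$, depending only on $\mathcal M$ and $\pi$, such that for every sample, every $m\ge1$, every $s\in\mathcal S$ and every $h\ge0$,*

$$
\frac1m\sum_{i=1}^m\Big(\big|\widehat\theta_m(s,i)-\theta_m(s,i)\big|-B\big[h+L(2\lambda_n(h)+r_n)\big]\Big)_+\le2\lambda_n(h).\tag{3}
$$

The inequality does not require the sampling errors to be small.

## 4 Proof Outlines

In this section, we state the four lemmas and deduce the three theorems from them.

### 4.1 Analysis of the Population Targets

The only Bellman targets whose densities we need are the deterministic ones in (1).

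**Lemma 4.1.** *The densities $g_{m,s}$ have the following properties.*

*(a) For $x\le y\le\kappa$, we have $g_{m,s}(x)\le Kg_{m,s}(y)$ and $g_{m,s}(B-x)\le Kg_{m,s}(B-y)$.*

*(b) Each $g_{m,s}$ is bounded away from zero in a neighborhood of each $\theta_m(s,i)$.*

*(c) For each $\ell\in(0,\kappa]$, there are $m_\ell$ and $c_\ell>0$ such that $g_{m,s}\ge c_\ell$ on $[\ell,B-\ell]$ for all $s$ and all $m\ge m_\ell$.*

Call $I=[0,\alpha]$ or $I=[1-\alpha,1]$, with $0<\alpha\le1$, an *end interval*. Its *ramp* $\rho_I$ is the CDF of the uniform law on $I$. The next lemma bounds the increments of a quantile function by a mixture of ramps. We apply it both to the Bellman targets and to the rewards.

**Lemma 4.2.** *Let $G$ be a CDF with density $g$ on $[0,b]$, and let $0<\ell<b/2$. Suppose that $g\ge c>0$ on $[\ell,b-\ell]$, and that $g(x)\le Kg(y)$ and $g(b-x)\le Kg(b-y)$ for $0\le x\le y\le\ell$. Then there is a measure $\mu$ on end intervals, of total mass at most $2K\ell$, such that*

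$$
y-x\le\frac{v-u}c+\int[\rho_I(v)-\rho_I(u)]\,\mu(dI)+\ell\,\mathbf 1\{v=1\}\tag{4}
$$

*whenever $0\le x\le y\le b$, $u=G(x)>0$ and $v=G(y)$.*

The mass of $\mu$ is small when $\ell$ is small. As a result, raising all quantile levels by $\varepsilon$ moves the quantiles by $O(\varepsilon)$, apart from an excess whose average is a small multiple of $\varepsilon$.

**Lemma 4.3.** *There is a constant $L$, depending only on $\mathcal M$ and $\pi$, with the following property. Let $m\ge1$, $s\in\mathcal S$, $\varepsilon,r\ge0$ and $x_1,\dots,x_m\le B$. If the numbers $u_i=G_{m,s}(x_i)$ satisfy*

$$
u_i-r\min\{u_i,1-u_i\}\le\tau_i+\varepsilon\qquad\text{for all }i\in[m],\tag{5}
$$

*then*

$$
\frac1m\sum_{i=1}^m\big(x_i-\theta_m(s,i)-L(\varepsilon+r)\big)_+\le\frac{\varepsilon}{2C_0}.
$$

### 4.2 Analysis of the Truncated Error

We now prove Theorem 3.3. Fix $m$ and $h$, and write $\lambda=\lambda_n(h)$, $\theta=\theta_m$, $\widehat\theta=\widehat\theta_m$ and $\Delta=\widehat\theta-\theta$. Define

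$$
\Psi(y)=\max_s\frac1m\sum_{i=1}^m(\Delta(s,i)-y)_+.
$$

This function is continuous and nonincreasing, and $\Psi(B)=0$. Let $c$ be the **smallest** nonnegative number with $C_0\Psi(c)\le\lambda$.

Fix $s$ and put $x_i=\widehat\theta(s,i)-\gamma c-h\le B$. For every $(s',j)$,

$$
\gamma\widehat\theta(s',j)\le\gamma\theta(s',j)+\gamma c+(\Delta(s',j)-c)_+.
$$

The definition of $\lambda$ and the continuity of $F_{s,a}$ give $\widehat F_{s,a,s'}(y-)\ge F_{s,a}(y-h)-\lambda$ for all $y$. Since $F_{s,a}$ is nondecreasing and $C_0$-Lipschitz, it follows that

$$
\widehat F_{s,a,s'}\big((\widehat\theta(s,i)-\gamma\widehat\theta(s',j))-\big)
\ge F_{s,a}\big(x_i-\gamma\theta(s',j)\big)-C_0(\Delta(s',j)-c)_+-\lambda.
$$

Average this with the weights $\pi(a\mid s)\widehat P(s'\mid s,a)/m$. By (2) and the choice of $c$,

$$
\tau_i\ge\widetilde G(x_i)-2\lambda,
$$

where $\widetilde G$ is defined by (1) with $\widehat P$ in place of $P$.

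Comparing the weights of the two mixtures gives

$$
\widetilde G\ge(1-r_n)G_{m,s},\qquad 1-\widetilde G\le(1+r_n)(1-G_{m,s}).
$$

Hence $\widetilde G\ge G_{m,s}-r_n\min\{G_{m,s},1-G_{m,s}\}$, so (5) holds with $\varepsilon=2\lambda$ and $r=r_n$. Applying Lemma 4.3 at every state gives

$$
C_0\Psi\big(\gamma c+h+L(2\lambda+r_n)\big)\le\lambda.
$$

The minimality of $c$ now forces $c\le\gamma c+h+L(2\lambda+r_n)$, that is, $c\le B[h+L(2\lambda+r_n)]$. Therefore

$$
\Psi\big(B[h+L(2\lambda+r_n)]\big)\le\Psi(c)\le\lambda/C_0\le\lambda.\tag{6}
$$

The negative errors are handled by reflection. Replace every reward $R$ by $1-R$, replace $\theta(s,i)$ by $B-\theta(s,m+1-i)$, and do the same for $\widehat\theta$. Because $1+\gamma B=B$, this reflects all Bellman targets about $B/2$.

The proofs of Lemma 4.3 and of (6) use only Assumption 1, the conclusions of Lemma 4.1, the identities $G_{m,s}(\theta(s,i))=\tau_i$, and (2). The reflection preserves all of these, and it leaves $\lambda$ and $r_n$ unchanged. So (6) also holds with $-\Delta$ in place of $\Delta$, after enlarging $L$ if necessary. Adding the two bounds proves (3). ∎

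### 4.3 Analysis of the Wasserstein Rates

Put

$$
\Lambda_n=\int_0^\infty\lambda_n(h)\,dh,\qquad c_*=BL(2\lambda_n(0)+r_n).
$$

The threshold in (3) is at most $c_*+Bh$. Integrating (3) over $h$ and using $y_+^2=2B\int_0^\infty(y-Bh)_+\,dh$, we obtain

$$
\frac1m\sum_{i=1}^m(|\Delta(s,i)|-c_*)_+^2\le4B\Lambda_n.
$$

By the triangle inequality,

$$
\sup_{m\ge1}\overline W_2(\boldsymbol\eta_m^{(n)},\boldsymbol\eta_m)\le BL(2\lambda_n(0)+r_n)+2\sqrt{B\Lambda_n}.\tag{7}
$$

It remains to bound three statistics that involve neither $m$ nor the Bellman equation. The key fact is that the integrated discrepancy is of order $1/n$.

**Lemma 4.4.** *Let $F$ be one of the reward CDFs, and let $F_N$ be the empirical CDF of $N\ge1$ independent draws from $F$. There is a constant $C_F$, depending only on $F$, such that for all $t>0$,*

$$
\mathbb P\Big\{N\int_0^\infty\lambda(h;F_N,F)\,dh>C_Ft\Big\}\le5e^{-t}.
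$$

**Proof of Theorem 3.1.** Let $t=\log(7|\mathcal J|/\delta)$, so that $t/n\le C_{\mathcal M}z_{n,\delta}^2$, and let $p_*=\min_{\mathcal J}P(s'\mid s,a)$. Conditionally on all next states, the rewards defining $\widehat F_{s,a,s'}$ are independent with CDF $F_{s,a}$. We apply Lemma 4.4 to them. We also use Hoeffding's inequality,

$$
\mathbb P\Big\{\big|\widehat P(s'\mid s,a)-P(s'\mid s,a)\big|>\sqrt{t/(2n)}\Big\}\le2e^{-t}.
$$

By a union bound, with probability at least $1-\delta$,

$$
r_n\le\frac1{p_*}\sqrt{\frac t{2n}},
\qquad
N_{s,a,s'}\int_0^\infty\lambda(h;\widehat F_{s,a,s'},F_{s,a})\,dh\le C_{\mathcal M}t\quad\text{on }\mathcal J.
$$

Work on this event. If $r_n\le1/2$, then $N_{s,a,s'}\ge np_*/2$ on $\mathcal J$, and summing over $\mathcal J$ gives $\Lambda_n\le C_{\mathcal M}t/n$. If $r_n>1/2$, the same bound follows from $\Lambda_n\le1\le4r_n^2$. Moreover, $\lambda_n(h)\ge(\lambda_n(0)-C_0h)_+$, which gives $\lambda_n(0)^2\le2C_0\Lambda_n$. Altogether,

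$$
\lambda_n(0)+r_n+\sqrt{\Lambda_n}\le C_{\mathcal M}z_{n,\delta}.\tag{8}
$$

Substituting (8) into (7) proves the probability bound. Integrating the tail proves the bound in expectation. ∎

**Proof of Theorem 3.2.** Suppose that $\lambda_n(h)>0$. Then for some triple in $\mathcal J$ and some $x$, either

$$
\widehat F_{s,a,s'}(x+h)<F_{s,a}(x)\qquad\text{or}\qquad\widehat F_{s,a,s'}(x)>F_{s,a}(x+h).
$$

In both cases $0<x\le x+h<1$ and $F_{s,a}(x+h)-F_{s,a}(x)\le\lambda_n(0)$, so $h\le\omega_R(\lambda_n(0))$.

Thus $\lambda_n(h)=0$ for every $h>\omega_R(\lambda_n(0))$, and (3) gives

$$
\sup_{m\ge1}\overline W_\infty(\boldsymbol\eta_m^{(n)},\boldsymbol\eta_m)\le B\big[\omega_R(\lambda_n(0))+Lr_n\big].
$$

If $z_{n,\delta}\le1$, the first assertion follows from (8) and the subadditivity bound $\omega_R(Cu)\le\lceil C\rceil\omega_R(u)$. Otherwise it follows from $\overline W_\infty\le B$. For the second assertion, use $\omega_R(u)\le u/c_0$ and integrate the tail. ∎

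## 5 Conclusions

We have derived all the non-asymptotic bounds of [10] from the single inequality (3). Taking a threshold at which its right side vanishes gives the $W_\infty$ bounds, and integrating over thresholds gives the $W_2$ bound. Endpoint monotonicity serves only to provide the ramp decomposition of Lemma 4.2, which controls both the quantile grid and the sampling error. As in [10], the constants depend on the instance, and we have not tried to optimize them.

## References

[1] M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

[2] M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[3] Ph. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*. Marcel Dekker, 1991.

[4] M. Blanchard and V. Voráček. Tight bounds for local Glivenko–Cantelli. arXiv:2308.01896, 2023.

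[5] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259), 2019.

[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *Journal of the Mathematical Society of Japan*, 25:565–590, 1973.

[8] Z. Cheng, X. Li, Y. Peng and Z. Zhang. Is quantile temporal-difference learning minimax optimal in Wasserstein distances? arXiv:2612.42101, 2026.

[9] Z. Cheng, Y. Peng and Z. Zhang. Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444, 2026.

[10] Z. Cheng and Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.

[11] R. Chill, A. Fiorenza and S. Król. Interpolation of nonlinear positive or order preserving operators on Banach lattices. *Positivity*, 24(3), 2020.

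[12] W. Dabney, M. Rowland, M. G. Bellemare and R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

[13] M. Rowland et al. An analysis of quantile temporal-difference learning. *Journal of Machine Learning Research*, 25, 2024.

[14] G. R. Shorack and J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

## A Omitted Proofs of Section 4

### A.1 Proof of Lemma 4.1

(a) The density $g_{m,s}$ is a mixture of shifts $p_{s,a}(\cdot-w)$ with $0\le w\le\gamma B=B-1$. Each shift satisfies both inequalities by Assumption 1, so the mixture does too.

(b) The quantile $\theta_m(s,i)$ lies in the support of $G_{m,s}$. It therefore lies in the support $\gamma\theta_m(s',j)+[0,1]$ of some component of (1) with positive weight. By Assumption 2, it is an interior point of that interval. The density of that component is bounded away from zero nearby.

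(c) Put $d=\ell/(2B)$, and let $c_1>0$ be a lower bound for all reward densities on $[d,1-d]$. Fix $x\in[\ell,B-\ell]$ and put $\bar x=(1-\gamma)x\in[2d,1-2d]$. Every reward falls within $(1-\gamma)d$ of $\bar x$ with probability at least $\beta=2c_1(1-\gamma)d\in(0,1]$. Define

$$
\psi(y)=\min_s\eta_m(s)\big([x-y,x+y]\big).
$$

The CDF of $\eta_m(s)$ is uniformly within $1/(2m)$ of $G_{m,s}$, so the two laws differ by at most $1/m$ on any interval. Also, $G_{m,s}$ is the CDF of $R+\gamma Y$ as in Section 2.2, and

$$
R+\gamma Y-x=(R-\bar x)+\gamma(Y-x).
$$

It follows that

$$
\psi\big(\gamma y+(1-\gamma)d\big)\ge\beta\psi(y)-1/m.
$$

Starting from $\psi(B)=1$, we get $\psi(y_k)\ge\beta^k-k/m$ for $y_k=d+\gamma^k(B-d)$.

Fix $k$ with $\gamma y_k\le d$. If $|Y-x|\le y_k$, then $x-\gamma Y$ is within $d$ of $\bar x$, and so lies in $[d,1-d]$. Hence for $m\ge2k\beta^{-k}$,

$$
g_{m,s}(x)=\mathbb E\,p_{s,A}(x-\gamma Y)\ge c_1\psi(y_k)\ge c_1\beta^k/2.
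$$

The numbers $c_1$, $\beta$ and $k$ do not depend on $x$, $s$ or $m$. ∎

### A.2 Proof of Lemma 4.2

Cut $[x,y]$ at $\ell$ and $b-\ell$. The middle piece has length at most $(v-u)/c$.

Consider the left piece $J=[x,y]\cap[0,\ell)$. Let $X\sim G$ and put $\alpha(t)=\mathbb P\{X<\ell,\ g(X)<K/t\}$ for $t>0$. Then

$$
\int_0^\infty\alpha(t)\,dt=K\,\mathbb E\,\frac{\mathbf 1\{X<\ell\}}{g(X)}\le K\ell.
$$

If $w\in J$ and $g(w)<1/t$, then $g<K/t$ on $[0,w]$, so $G(w)\le\alpha(t)$. Also $g>0$ on $J$, since $g(w)=0$ would force $G(w)=0<u$. Therefore

$$
|J|=\int_0^\infty\!\!\int_Jg(w)\,\mathbf 1\{g(w)<1/t\}\,dw\,dt
\le\int_0^\infty\big|[u,v]\cap[0,\alpha(t)]\big|\,dt.
$$

The right side equals $\int[\rho_I(v)-\rho_I(u)]\,\mu_0(dI)$, where $\mu_0$ is the image of the measure $\alpha(t)\,dt$ under $t\mapsto[0,\alpha(t)]$. This measure has mass at most $K\ell$ and does not depend on $x$ or $y$.

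The mirror argument gives a measure $\mu_1$ on intervals $[1-\alpha,1]$, of mass at most $K\ell$. It bounds in the same way the length of the part of the right piece where $g>0$. If $g(w)=0$ at some point $w$ of the right piece, then $g=0$ on $[w,b]$, and so $v=1$. The last term of (4) accounts for such points. Take $\mu=\mu_0+\mu_1$. ∎

### A.3 Proof of Lemma 4.3

We first record two properties of ramps. For every end interval $I$ and every $u\in[0,1]$,

$$
\rho_I(u)\le\rho_I\big(u-r\min\{u,1-u\}\big)+r,\tag{9}
$$

$$
\frac1m\sum_{i=1}^m\big[\rho_I(\tau_i+\varepsilon)-\rho_I(\tau_i)\big]\le4\varepsilon.\tag{10}
$$

Let $\alpha=|I|$. For $I=[0,\alpha]$, inequality (9) follows from $\rho_I((1-r)u)\ge(1-r)\rho_I(u)$. For $I=[1-\alpha,1]$, either $\rho_I(u)=0$ or $1-u\le\alpha$. In the latter case the shift in (9) is at most $r\alpha$, and $\rho_I$ is $1/\alpha$-Lipschitz.

For (10), note that at most $2my$ of the levels $\tau_i$ lie within distance $y$ of a given endpoint of $[0,1]$. Each summand is at most $1\wedge(\varepsilon/\alpha)$. It vanishes unless $\tau_i$ is within $\alpha+\varepsilon$ of the endpoint to which $I$ is attached. So the average is at most $2(\alpha+\varepsilon)\big(1\wedge(\varepsilon/\alpha)\big)\le4\varepsilon$.

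Now fix $\ell=\min\{\kappa,1/(20KC_0)\}$, and take $m_\ell$ and $c_\ell$ from Lemma 4.1(c).

*Case $m\ge m_\ell$.* By Lemma 4.1(a) and (c), Lemma 4.2 applies to $G_{m,s}$. Condition (5) has three consequences:

- $u_i-\tau_i\le\varepsilon+r$;
- $\rho_I(u_i)\le\rho_I(\tau_i+\varepsilon)+r$, by (9);
- $u_i=1$ only if $\tau_i+\varepsilon\ge1$.

If $x_i\ge\theta_m(s,i)$, then (4) gives

$$
x_i-\theta_m(s,i)\le\frac{\varepsilon+r}{c_\ell}+2K\ell r
+\int\big[\rho_I(\tau_i+\varepsilon)-\rho_I(\tau_i)\big]\mu(dI)+\ell\,\mathbf 1\{\tau_i+\varepsilon\ge1\}.
$$

This inequality is trivial if $x_i<\theta_m(s,i)$. The first two terms sum to at most $L(\varepsilon+r)$ once $L\ge1+1/c_\ell$. The last two terms are nonnegative. By (10) and the count of levels above, their average over $i$ is at most

$$
8K\ell\varepsilon+2\ell\varepsilon\le10K\ell\varepsilon\le\frac{\varepsilon}{2C_0}.
$$

*Case $m<m_\ell$.* There are finitely many triples $(m,s,i)$. By Lemma 4.1(b), there are common constants $c'>0$ and $h'\in(0,B]$ such that, for $\theta_m(s,i)\le x\le B$,

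$$
G_{m,s}(x)-\tau_i\ge c'\min\{x-\theta_m(s,i),\,h'\}\ge\frac{c'h'}B\big(x-\theta_m(s,i)\big).
$$

Since $u_i-\tau_i\le\varepsilon+r$, every summand in the conclusion vanishes once $L\ge B/(c'h')$. ∎

### A.4 Proof of Lemma 4.4

Apply Lemma 4.2 to $F$ with $b=1$ and $\ell=\kappa$. Absorb the linear term of (4) into the measure by adding mass $1/c$ at $I=[0,1]$. This gives a finite measure $\nu$ on end intervals, depending only on $F$, such that

$$
y-x\le\int\frac{\big|I\cap[F(x),F(y)]\big|}{|I|}\,\nu(dI)\qquad\text{for }0<x\le y<1.\tag{11}
$$

Write $F_N=U_N\circ F$, where $U_N$ is the empirical CDF of $N$ independent uniform variables. Put

$$
Z_I=\sup_{w\in I}|U_N(w)-w|,\qquad V_I=\min\{Z_I,\ Z_I^2/|I|\}.
$$

*Step 1: a pathwise bound.* We claim that

$$
\int_0^\infty\lambda(h;F_N,F)\,dh\le\int V_I\,\nu(dI).\tag{12}
$$

The left side is the area of the set of pairs $(h,\varepsilon)$ with $h\ge0$ and $0<\varepsilon<\lambda(h;F_N,F)$. Fix such a pair. There is an $x$ such that $u=F(x)$ and $v=F(x+h)$ satisfy

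$$
U_N(v)<u-\varepsilon\qquad\text{or}\qquad U_N(u)>v+\varepsilon.
$$

Either alternative forces $0<x\le x+h<1$.

Suppose that $I$ meets $[u,v]$ in $[w,w']$. In the first alternative, $w'-U_N(w')>w'-u+\varepsilon$. In the second, $U_N(w)-w>v-w+\varepsilon$. In both, $Z_I>|I\cap[u,v]|+\varepsilon$. Hence (11) gives

$$
h\le\int\min\{1,Z_I/|I|\}\,\mathbf 1\{\varepsilon<Z_I\}\,\nu(dI).
$$

This bounds the length of the section of the set at height $\varepsilon$. Integrating over $\varepsilon>0$ proves (12).

*Step 2: a single interval.* We show that for every end interval $I$ and every $y>0$,

$$
\mathbb P\{Z_I>y\}\le4\exp\Big(-\frac N5\min\{y,\ y^2/|I|\}\Big).\tag{13}
$$

First let $I=[0,\alpha]$ with $\alpha\le1/2$. For a uniform variable $U$, the process $\mathbf 1\{U>w\}/(1-w)$ is a martingale in $w\in[0,1)$. Hence so is $M_w=(U_N(w)-w)/(1-w)$, and $Z_I\le\sup_{w\le\alpha}|M_w|$.

The variable $M_\alpha$ is the mean of $N$ independent centered variables, each bounded by $1$ in absolute value and with variance at most $\sigma^2=2\alpha$. Doob's maximal inequality, followed by Bernstein's bound for such means [6, Sections 2.7–2.8], gives for either sign

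$$
\mathbb P\Big\{\sup_{w\le\alpha}(\pm M_w)>y\Big\}
\le\inf_{\xi>0}e^{-\xi y}\,\mathbb Ee^{\pm\xi M_\alpha}
\le\exp\Big(-\frac{Ny^2}{2\sigma^2+2y/3}\Big).
$$

Since $4\alpha+2y/3\le5\max\{\alpha,y\}$, this proves (13) with prefactor $2$. The case $I=[1-\alpha,1]$ with $\alpha\le1/2$ is symmetric. For $|I|>1/2$, use $Z_I\le\max\{Z_{[0,1/2]},Z_{[1/2,1]}\}$.

*Step 3: averaging over intervals.* By (13), $\mathbb P\{NV_I>5t\}\le4e^{-t}$. Therefore

$$
\mathbb E\,e^{NV_I/10}\le1+\int_0^\infty\tfrac12e^{t/2}\cdot4e^{-t}\,dt=5.
$$

Let $|\nu|$ be the total mass of $\nu$. By (12) and Jensen's inequality for the probability measure $\nu/|\nu|$,

$$
\mathbb E\exp\Big(\frac N{10|\nu|}\int_0^\infty\lambda(h;F_N,F)\,dh\Big)
\le\int\mathbb E\,e^{NV_I/10}\,\frac{\nu(dI)}{|\nu|}\le5.
$$

Markov's inequality proves the lemma with $C_F=10|\nu|$. ∎
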